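\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathsf N}
\newcommand{\tO}{\widetilde O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Token Suffices:\\ Trainability and Limitations of Prompt Tuning at Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prompt tuning works better as the frozen model grows. Its theory mostly shows that good prompts exist, for transformers whose weights are designed by hand or drawn at random. We prove that gradient descent finds a good prompt, consisting of one token, for arbitrary pretrained weights of bounded spectral norm after a small random perturbation. The result holds at every fixed depth, for masked or unmasked normalized transformers with a scalar output. Once the model is wide enough, one token can add any Lipschitz function to its output, and stochastic gradient descent on that token learns any noiseless classification task. If a linear probe solves the task with margin $\gamma$, then $O((\gamma\epsilon)^{-4})$ samples and width $\tO((\gamma\epsilon)^{-4})$ give error $\epsilon$. At width $d$, gradient descent memorizes $d^{1/2-o(1)}$ arbitrary labels. The exponent is optimal under the hypotheses of that theorem: we give a two-layer example with $O(\sqrt d\log d)$ labels that no prompt of any length or norm can fit.
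\end{abstract}

\section{Introduction}
Prompt tuning adapts a frozen transformer by running gradient descent on a few vectors placed before the input \cite{lester,li}. Its best-known empirical property is the \emph{power of scale}: as the model grows, prompt tuning catches up with fine-tuning, and even a single token performs well \cite{lester}. The trained vectors can also stay very close to the embedding of an unrelated text \cite{khashabi}.

Wang, Chauhan, Wang and Hsieh \cite{wang} asked whether a fixed pretrained transformer can be prompted to approximate any function, and when prompting fails. They built one transformer for which prompting is universal, and found two-example datasets on which it fails for a single layer. Three questions separate such results from practice. Does prompt tuning work on a deep model whose weights we did not choose? Does gradient descent find the prompt, and does that prompt generalize? How large must the model be?

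We answer these questions by smoothed analysis \cite{spielman}. An adversary chooses the pretrained weights, and then Gaussian noise of arbitrarily small fixed relative size is added. Some condition of this kind is needed, since a transformer with zero value matrices ignores its prompt.

With arbitrary weights, a few neurons can make the output strongly nonlinear on the scale over which training moves the prompt. The network therefore cannot be replaced by its linearization. We instead construct one direction in prompt space whose effect is spread thinly over all neurons. The derivative along this direction stays nearly constant on a large ball, whatever happens in other directions, and this keeps training from stalling.

Our contributions are the following.
\begin{itemize}
\item One token is a universal approximator and a universal learner for every sufficiently wide perturbed transformer (Theorem~\ref{thm:univ}). It moves by an $O(d^{-1/2})$ fraction of its norm.
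\item Prompt tuning competes with every linear probe on the pretrained features, using a number of samples independent of the width (Theorem~\ref{thm:probe}).
\item Gradient descent on one token memorizes $d^{1/2-o(1)}$ binary labels, and exactly fits $d^{1/4-o(1)}$ real labels (Theorem~\ref{thm:mem}).
\item Under the same hypotheses, no prompt length and no algorithm can improve the exponent $1/2$ (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}
\paragraph{Expressivity of Prompt Tuning}
The construction of \cite{wang} was made smaller or quantitative in \cite{petrov,hu,nakada}, again with designed weights. Hsu and Lai \cite{hsu} construct approximating prompts for one attention layer with Gaussian weights; this is the closest universality result to ours. Liu, Andoni and Hsu \cite{liu} obtain universality of random transformers by choosing the input embedding. These results construct the prompt or embedding and do not obtain it by gradient descent. Limitations are studied in \cite{wang,petrov2,meyer}.

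\paragraph{Learning with Prompts}
Wei, Xie and Ma \cite{wei} compare head tuning with prompt tuning under hidden Markov models. Oymak et al.\ \cite{oymak} analyze the first gradient steps for one attention layer on a mixture model. Englert and Lazi\'c \cite{englert} show that an input offset can reprogram a random two-layer network for Bernoulli data. To our knowledge, no earlier work proves convergence and generalization of prompt tuning for deep transformers with general weights and tasks.

\paragraph{Optimization of Wide Networks}
Bounding a gradient from below by its correlation with a fixed separating direction is an idea from \cite{nitanda,ji,frei}. The path-length argument for the squared loss is standard \cite{os}. Liu, Zhu and Belkin \cite{lzb} use small $\ell_\infty$ norms of backpropagated vectors to show that wide random networks are almost linear. Those norms need not be small here, so we apply the same principle to forward derivatives along one direction.

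\section{Transformers and Prompt Tuning}
\subsection{Preliminaries}
We write $\|\cdot\|$ for Euclidean and spectral norms. The activation is the softplus $\phi(t)=\log(1+e^t)$. For $x\in\R^k$, the RMS normalization is $\N(x)=x/\sqrt{1+\|x\|^2/k}$. Any other positive stabilizer reduces to $1$ by rescaling.

\begin{definition}[Transformer]\label{def:tf}
A transformer of width $d$ has $L$ layers. Each has $d/s$ heads of size $s$ and between $d$ and $Kd$ MLP neurons. A layer first applies $h_t\leftarrow h_t+W_oy_t$, where $y_t$ concatenates the head outputs
\[
y_t^i=\sum_j a^i_{tj}\,\N(W_v^i\N(h_j)),\qquad
a^i_{tj}\propto\exp\ip{\N(W_q^i\N(h_t))}{R_{tj}\N(W_k^i\N(h_j))} .
\]
The softmax runs over $j\le t$ or over all $j$, and $R_{tj}$ accommodates temperatures and rotary encodings. The layer then applies $h_t\leftarrow h_t+W_2\phi(W_1\N(h_t)+b)$. All matrices, with heads stacked, have norm at most $K$, and $\|b\|\le K\sqrt d$.
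\end{definition}

The prompt is one token $p\in\R^d$ in position $0$, initialized at $p_0$. It is followed by an input $X$ of at most $m$ tokens. These tokens and $p_0$ have norm at most $K\sqrt d$. The output $f(p;X)$ is the inner product of the last token's final state with a frozen unit vector $u$, such as a normalized difference of two label embeddings. Gradients are taken in $p$.

\begin{definition}[Perturbation]
Fix $\sigma\in(0,1]$. A matrix is perturbed by adding independent $\mathcal N(0,\sigma^2/d)$ entries, and a bias by adding independent $\mathcal N(0,\sigma^2)$ entries. A transformer is \emph{fully perturbed} if $W_v,W_o,W_1,W_2,b$ are perturbed in every layer. It is \emph{top-perturbed} if only $W_1,W_2,b$ in the last layer are.
\end{definition}

The noise matrices have spectral norm $O(\sigma)$. The data, $p_0$ and $u$ are chosen before the noise. Gaussian initialization is the case of zero pretrained weights.

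Positive constants $c,C$ may change from line to line. They depend only on $L,m,s,K,\sigma$, and on $\kappa_0,\delta$ where these appear. The notation $\tO$ also hides powers of $\log d$, and $d$ is assumed large. \emph{With high probability} (w.h.p.) means that the failure probability decays faster than every power of $d$, uniformly in the pretrained weights. We use union bounds over polynomially many events without comment.

\paragraph{Training}
For a distribution of pairs $(X,y)$ with $y=\pm1$, let
\[
\mathcal L(p)=\E\log(1+e^{-yf(p;X)}),\qquad \err(p)=\E\,(1+e^{yf(p;X)})^{-1}.
\]
Thus $\err$ is the probability that a label sampled from the model is wrong, and the sign of $f$ is wrong with probability at most $2\err$. By $T$ steps of SGD we mean steps of size $T^{-1/2}$ on $\mathcal L$, each using one fresh example.

\subsection{The Backbone}
The \emph{backbone} is everything before the last MLP. Let $h(p;X)$ be its output at the last token, and let $A$ and $J$ be the Jacobians of $h$ and $\N(h)$ in $p$. The pretrained features are
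\[
z(X)=\N(h(p_0;X))/\sqrt d,\qquad \bar z(X)=(z(X),1),\qquad\text{so that }\|z(X)\|<1.
\]
Conditionally on its backbone, a fully perturbed transformer is top-perturbed, w.h.p.\ with $K$ replaced by a larger constant.

\begin{definition}[Responsiveness]
A backbone is \emph{$\kappa_0$-responsive} on a set of inputs if there is a matrix $M$ with $\|M\|\le1$ such that $\kappa(X):=\tr(J(p_0;X)M)/d\ge\kappa_0>0$ on that set.
\end{definition}

Informally, a constant fraction of the prompt's directions reach the last token in a consistent way. The condition does not involve labels, and we will show that a full perturbation guarantees it.

\section{Universality of Prompt Tuning}\label{sec:univ}
As in \cite{wang}, raw inputs $x=(x_1,\dots,x_m)$ lie in a cube $[0,1]^{d_0\times m}$. Token $j$ is embedded as $\sqrt d\,U(x_j,e_j)$, where $e_0,\dots,e_m$ are one-hot positions and $U$ is any linear isometry into $\R^d$. The initial prompt is any token $p_0=\sqrt d\,U(x_0,e_0)$ with $x_0\in[0,1]^{d_0}$. Let $\mathcal F_\Lambda$ be the $\Lambda$-Lipschitz functions on the cube that are bounded by $\Lambda$.

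\begin{theorem}[Power of scale]\label{thm:univ}
Fix $\epsilon>0$ and $\Lambda,B\ge1$, a distribution on the cube, and a measurable labeling $y(x)\in\{\pm1\}$. There are $R$ and $T$, independent of $d$ and of the pretrained weights, such that every fully perturbed transformer w.h.p.\ has the following properties.
\begin{enumerate}
\item[(a)] For every $f^\star\in\mathcal F_\Lambda$ there is a token $p$ with $\|p-p_0\|\le R$ and
\[\sup_x|f(p;x)-f(p_0;x)-f^\star(x)|\le\epsilon .\]
\item[(b)] If $\mathcal L(p_0)\le B$, then with probability at least $0.9$ over the samples, $T$ steps of SGD produce an iterate $p$ with $\err(p)\le\epsilon$ and $\|p-p_0\|\le R$.
\end{enumerate}
\end{theorem}

By (b), any advantage of fine-tuning on a fixed task of this kind vanishes as the width grows. Since $\|p_0\|\ge\sqrt d$, the trained token is also nearly parallel to its arbitrary initialization, as observed in \cite{khashabi}. We now describe the three steps of the proof. All proofs are in the appendix.

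\paragraph{Building a Steering Direction}
The backbone's derivative is stable along any direction that affects each activation only slightly.

\begin{lemma}\label{lem:stable}
As functions of the tokens, $f$ and every activation vector have first and second derivatives of norm at most $C$. For each $X$, the backbone determines a set $\mathcal S_X$ of at most $Cd$ vectors of norm at most $C$ such that, for all $p$ and $v$,
\[
\|(A(p)-A(p_0))v\|+\|(J(p)-J(p_0))v\|\le C\|p-p_0\|\max_{\ell\in\mathcal S_X}|\ip{\ell}{v}| .
\]
\end{lemma}

In the last MLP, write $W_1=\bar W_1+\sigma G/\sqrt d$ and $w:=W_2^\top u=\bar w+\sigma\xi/\sqrt d$, where $G$ and $\xi$ are independent and standard Gaussian. Let $g_k$ be row $k$ of $G$, and let $\bar g_k\in\R^{d+1}$ be $g_k$ with the standardized bias noise appended. At $p_0$, neuron $k$ has pre-activation
\[
\alpha_k(X)=\beta_k(X)+\sigma\ip{\bar g_k}{\bar z(X)},\qquad \|\beta(X)\|\le 2K\sqrt d,
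\]
where $\beta$ does not depend on this noise. We use only the neurons in $I=\{k:|\bar w_k|\le2K/\sqrt d\}$. By Markov's inequality, $|I|\ge 3d/4$, and for each $X$ at least half of $I$ has $|\beta_k(X)|\le C$. The \emph{response} of a family of functions $\psi_k:\R^{d+1}\to\R$ is
\[
\Phi_\psi(X)=\frac1{|I|}\sum_{k\in I}\E_{\bar g_k}\big[\phi'(\alpha_k(X))\,\psi_k(\bar g_k)\big].
\]

\begin{lemma}\label{lem:steer}
Consider a top-perturbed transformer. Before drawing the noise, fix $M$ with $\|M\|\le1$ and functions with $\E\psi_k^2\le1$ and $|\psi_k|\le\sqrt d$. There is a random vector $v$ such that for each fixed $X$, w.h.p.,
\[
\big|\ip{\nabla f(p;X)}{v}-\kappa(X)\Phi_\psi(X)\big|\le(1+\|p-p_0\|)\,\lambda
\quad\text{for all }p,\qquad\text{where }\lambda=\tO(d^{-1/2}).
\]
W.h.p.\ $\|v\|=\tO(1)$, and $\|v\|\le C$ if all $|\psi_k|\le1$.
\end{lemma}

\paragraph{Passing Through the Backbone}
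Pretrained weights could erase the prompt or confuse two inputs. A full perturbation prevents both.

\begin{lemma}\label{lem:resp}
A fully perturbed backbone w.h.p.\ determines a matrix $M$ with $\|M\|\le1$ and a function $\tilde\kappa(X)\in[c,C]$ with the following properties. For inputs of equal length, $|\tilde\kappa(X)-\tilde\kappa(X')|\le C\|X-X'\|_F/\sqrt d$. For each fixed $X$, w.h.p.\ $\kappa(X)=\tilde\kappa(X)+\tO(1/d)$.
\end{lemma}

Call $X$ and $X'$ \emph{$\delta$-distinct} if one of their tokens has distance at least $\delta\sqrt d$ from the line spanned by each other token of $p_0,X,X'$.

\begin{lemma}\label{lem:sep}
If $X$ and $X'$ are $\delta$-distinct, a fully perturbed backbone w.h.p.\ has $\|z(X)-z(X')\|\ge c$.
\end{lemma}

\begin{lemma}\label{lem:dense}
In the setting of Theorem~\ref{thm:univ}, there is $H\ge1$, independent of $d$ and of the weights, such that the following holds w.h.p.\ over the backbone. Every $f^\star\in\mathcal F_\Lambda$ has a family with $|\psi_k|\le H$ and $\sup_x|\Phi_\psi(x)-f^\star(x)|\le\epsilon$.
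\end{lemma}

\paragraph{Following the Gradient}
Moving along $v$ gives part (a). For part (b), the algorithm does not need to know $v$. Its existence keeps the gradient large until the error is small.

\begin{lemma}\label{lem:sgd}
Consider a top-perturbed transformer that is $\kappa_0$-responsive on inputs of total probability at least $1-1/d$. Suppose that $|\psi_k|\le1$ and $\Phi_\psi(X)=a(X)t(X)$ with $a(X)\in[c,C]$. Let $\gamma,\epsilon\in(0,1]$, $B\ge1$ and $\epsilon_0=\E(1-y\,t(X)/\gamma)_+$, and assume $d\ge B^2(\gamma\epsilon)^{-4}\log^Cd$. Then the following holds w.h.p. If $\mathcal L(p_0)\le B$, then with probability at least $0.9$, $T=\lceil CB^2(\gamma\epsilon)^{-4}\rceil$ steps of SGD produce an iterate with
\[
\err(p)\le C\epsilon_0+\epsilon,\qquad \|p-p_0\|\le CB/(\gamma\epsilon).
\]
\end{lemma}

\section{Efficiency of Prompt Tuning}
We return to arbitrary input tokens in $\R^d$. The results of this section need noise only in the last MLP.

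\subsection{Comparison with Linear Probing}
Pretraining is useful when it makes a task simple in the features $z$. Prompt tuning benefits from this even though the output vector $u$ is frozen.

\begin{theorem}\label{thm:probe}
Consider a fully perturbed transformer, or a top-perturbed one that is $\kappa_0$-responsive on inputs of total probability at least $1-1/d$. For $\gamma,\epsilon\in(0,1]$ and $B\ge1$, let
\[
\epsilon_0=\min_{\|\theta\|=1}\E\big(1-y\ip{\theta}{\bar z(X)}/\gamma\big)_+
\]
and assume $d\ge B^2(\gamma\epsilon)^{-4}\log^Cd$. Then the following holds w.h.p. If $\mathcal L(p_0)\le B$, then with probability at least $0.9$, $\lceil CB^2(\gamma\epsilon)^{-4}\rceil$ steps of SGD produce an iterate with $\err(p)\le C\epsilon_0+\epsilon$.
\end{theorem}

\subsection{Memorization}
\begin{theorem}\label{thm:mem}
Consider a top-perturbed transformer and a dataset $(X^i,y_i)_{i\le n}$. Suppose that the backbone is $\kappa_0$-responsive on the inputs and that $\|z(X^i)-z(X^j)\|\ge\delta$ for $i\ne j$. Write $f_i=f(\cdot\,;X^i)$ and let $B\ge1$. W.h.p., the following hold whenever $\max_i|f_i(p_0)|\le B$.
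\begin{enumerate}
\item[(a)] Let $y_i=\pm1$ and $nB\le\sqrt d\,e^{-C\sqrt{\log d}}$. Gradient descent on $\log\sum_ie^{-y_if_i}$ with step size $c$ reaches $\min_iy_if_i\ge1$ within $nBe^{C\sqrt{\log d}}$ steps.
\item[(b)] Let $y_i\in[-B,B]$ and $n^2B\le\sqrt d\,e^{-C\sqrt{\log d}}$. Gradient descent on $\frac12\sum_i(f_i-y_i)^2$ with step size $c/(nB)$ converges geometrically to a token with $f_i=y_i$ for all $i$.
\end{enumerate}
\end{theorem}

By Lemmas~\ref{lem:resp} and~\ref{lem:sep}, a fully perturbed transformer w.h.p.\ satisfies both hypotheses on the backbone for pairwise $\delta$-distinct inputs. Such inputs may share their last token, as in the counterexample of \cite[Theorem 2]{wang}. That theorem prescribes the whole output vector, whereas we prescribe one logit.

The normalization inside the heads can be dropped at the cost of a worse exponent.

\begin{proposition}\label{prop:plain}
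Remove the three per-head normalizations from Definition~\ref{def:tf}. Suppose that at $p_0$, on the dataset, all query, key and value entries are bounded by $\Lambda\ge2$. Then Theorem~\ref{thm:mem} holds under the size condition $(\Lambda Bn)^C\le d$, with step sizes and step counts changed by factors polynomial in $d$.
\end{proposition}

\section{Limitations of Prompt Tuning}
A token has $d$ parameters, so one might hope to fit about $d$ labels, or more with a longer prompt. Under the hypotheses of Theorem~\ref{thm:mem} this is impossible.

\begin{theorem}\label{thm:lower}
Let $s$ and $d$ be powers of two. There are a top-perturbed two-layer transformer and a dataset of $n\le C\sqrt d\log d$ examples with labels $\pm1$ such that the hypotheses of Theorem~\ref{thm:mem} on the backbone hold with $K=2$, $\kappa_0=1/20$ and $\delta=1/3$. W.h.p.\ the initial outputs are $\tO(1)$, and every prompt, of any length and norm, misclassifies some example.
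\end{theorem}

In the construction, a prompt that displaces the hidden state by $\Delta$ gains at most about $\|\Delta\|/\sqrt n$ in average margin. The backbone lowers every margin by about $1+\|\Delta\|^2/\sqrt d$, which outweighs the gain when $n\gg\sqrt d$. So the worst-case capacity of this class is $d^{1/2\pm o(1)}$ labels, and one token trained by gradient descent attains it.

\section{Conclusions}
For wide normalized transformers, a small perturbation of arbitrary bounded weights makes one prompt token universal, trainable and able to generalize. The proof uses only that the prompt reaches the last MLP, that inputs remain distinguishable there, and that this MLP is slightly random.

\paragraph{Limitations}
The noise must be independent of the pretrained weights, and we do not show that real pretraining supplies it. Depth, input length and head size are fixed. The constants can grow exponentially or faster in these parameters and in $1/\sigma$, so they give no numerical prediction for existing models. We treat one logit and the softplus activation, and we cover unnormalized heads only for memorization. Theorem~\ref{thm:lower} uses an unperturbed backbone. Whether fully perturbed transformers can be trained to fit $d^{1-o(1)}$ labels remains open.

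\appendix
\section{Proof of Lemmas and Theorems}
We use the Hoeffding and Bernstein inequalities and two Gaussian facts \cite{vershynin}. A standard Gaussian matrix with $O(d)$ rows and columns has norm $O(\sqrt d)$ w.h.p. For a standard Gaussian vector $\xi$ and a fixed matrix $P$, the Hanson--Wright inequality gives $\xi^\top P\xi=\tr P+\tO(\|P\|_F)$ w.h.p.

For $x\in\R^k$ and $\rho=\sqrt{1+\|x\|^2/k}$,
\begin{equation}\label{eq:N}
D\N(x)=\frac1\rho\Big(\mathrm{Id}-\frac{xx^\top}{k\rho^2}\Big),\qquad
\rho^{-3}\,\mathrm{Id}\preceq D\N(x)\preceq\mathrm{Id},\qquad \|D^2\N(x)\|\le C/\sqrt k .
\end{equation}
At $p_0$ all token states have norm at most $C\sqrt d$, so their factors $\rho$ lie in $[1,C]$.

\subsection{Proof of Lemma~\ref{lem:stable}}
Carry the residual stream along as extra coordinates. The network is then a composition of $O(1)$ maps $F$ between spaces of dimension $O(d)$. Each is of one of three kinds:
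\begin{itemize}
\item an affine map whose linear part has norm at most $C$;
\item the normalization $\N$ of whole tokens;
\item a map acting separately on blocks of $O(1)$ coordinates, with bounded first and second derivatives on each block.
\end{itemize}
A block is one neuron, or the queries, keys and values of one head at all positions. A head has bounded derivatives because it is a smooth function of normalized, hence bounded, vectors. The chain rule gives the first claim.

Each kind of map satisfies
\[
\|(DF(a)-DF(a_0))\tau\|\le C\|a-a_0\|\,\|\tau\|_\infty .
\]
For block maps, sum the squared bounds over blocks. For $\N$, use \eqref{eq:N} and $\|\tau\|\le C\sqrt d\|\tau\|_\infty$. Let $\tau_j(p)$ be the derivative of the first $j$ maps in direction $v$. Then
\[
\|\tau_{j+1}(p)-\tau_{j+1}(p_0)\|\le C\|\tau_j(p)-\tau_j(p_0)\|+C\|p-p_0\|\,\|\tau_j(p_0)\|_\infty .
\]
Take $\mathcal S_X$ to be the rows of the Jacobians at $p_0$ of all partial compositions in the backbone, and iterate. \qed

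\subsection{Proof of Lemma~\ref{lem:steer}}
Let $\Psi$ be diagonal, with entries $\psi_k=\psi_k(\bar g_k)$ on $I$ and $0$ elsewhere. Put
\[
v=a\,MG^\top\Psi\xi,\qquad a=\frac1{\sigma^2|I|}\le \frac Cd .
\]
All estimates below hold w.h.p. Bernstein's inequality gives $\|\Psi\|_F^2=\tO(d)$, and $\|\xi\|_\infty=\tO(1)$. Hence $\|\Psi\xi\|=\tO(\sqrt d)$, and $\|\Psi\xi\|\le C\sqrt d$ if $|\psi_k|\le1$. This proves the bounds on $\|v\|$.

Let $D(p)$ be the diagonal matrix of the values of $\phi'$ in the last MLP. Matrices without an argument are evaluated at $p_0$. We have
\begin{equation}\label{eq:der}
\ip{\nabla f(p;X)}{v}=u^\top A(p)v+w^\top D(p)W_1J(p)v .
\end{equation}
Let $Q=W_1JMG^\top$ and $\tau=W_1Jv=aQ\Psi\xi$. Conditioning on row $k$ of $W_1$ shows that $Q_{kl}=\tO(1)$ for $l\ne k$. Hanson--Wright gives $Q_{kk}=\sigma\sqrt d\,\kappa(X)+\tO(1)$.

\emph{Backbone terms.} Let $\ell$ be determined by the backbone, with $\|\ell\|\le C$. Then $\ip{\ell}{v}=a\sum_k\xi_k\psi_k\ip{g_k}{M^\top\ell}$, and each inner product in the sum is $\tO(1)$. Given the $\bar g_k$, the sum is Gaussian with standard deviation $\tO(\|\Psi\|_F)$. So $\ip{\ell}{v}=\tO(d^{-1/2})$. This applies to $\ell=A^\top u$ and to all $\ell\in\mathcal S_X$.

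\emph{Pretrained output weights.} For $l\in I$,
\[
(\bar w^\top DQ)_l=\bar w_lD_{ll}Q_{ll}+\Big(\sum_{k\ne l}\bar w_kD_{kk}(W_1)_{k,:}\Big)JMg_l .
\]
The first term is $O(1)$ by the definition of $I$. The row vector in parentheses has norm at most $C$ and is independent of $g_l$, so the second term is $\tO(1)$. The same Gaussian estimate in $\xi$ now gives $\bar w^\top D\tau=\tO(d^{-1/2})$.

\emph{Main term.} What remains of \eqref{eq:der} at $p_0$ is $a\sigma d^{-1/2}\xi^\top DQ\Psi\xi$. The columns of $Q$ have norm $\tO(\sqrt d)$, so $\|DQ\Psi\|_F=\tO(d)$. By Hanson--Wright, this term equals
\[
\frac{a\sigma}{\sqrt d}\sum_{k\in I}D_{kk}Q_{kk}\psi_k+\tO(d^{-1/2})
=\frac{\kappa(X)}{|I|}\sum_{k\in I}D_{kk}\psi_k+\tO(d^{-1/2}).
\]
The last summands are independent, have variance at most $1$, and are bounded by $\sqrt d$. By Bernstein's inequality their average is $\Phi_\psi(X)+\tO(d^{-1/2})$. This proves the claim at $p_0$.

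\emph{Moving $p$.} The pre-activation vector moves by at most $C\|p-p_0\|$. By Lemma~\ref{lem:stable} and Cauchy--Schwarz, \eqref{eq:der} changes by at most
\[
C\|p-p_0\|\Big(\max_{\ell\in\mathcal S_X}|\ip{\ell}{v}|+\|(w_k\tau_k)_k\|\Big).
\]
The bounds on $Q$ and the Gaussian estimate in $\xi$ give $\tau_k=a\sigma\sqrt d\,\kappa(X)\Psi_{kk}\xi_k+\tO(d^{-1/2})$. Also $|w_k|=\tO(d^{-1/2})$ on $I$. Therefore
\[
\|(w_k\tau_k)_k\|\le\tO(d^{-1})\|\Psi\xi\|+\tO(d^{-1/2})\|w\|=\tO(d^{-1/2}),
\]
which completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:resp}}
Each of the $2L-1$ sublayers of the backbone has the form $h_t\leftarrow h_t+W_{\rm out}y_t$, with $(W_{\rm in},W_{\rm out})$ equal to $(W_v,W_o)$ or $(W_1,W_2)$. Write their noise as $\sigma\Gamma_{\rm in}$ and $\sigma\Gamma_{\rm out}$. Start from $M=\mathrm{Id}$ and set $M^+=M\Gamma_{\rm in}^\top\Gamma_{\rm out}^\top$ at each sublayer. These matrices do not depend on $X$ and have norm at most $C$ w.h.p. We track $k_t=\tr(A_tM)/d$, where $A_t=\partial h_t/\partial p$ at $p_0$. Initially $k_0=1$ and the other $k_t$ vanish.

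If $\Gamma$ has independent $\mathcal N(0,1/d)$ entries, and $P,P'$ are independent of it and of bounded norm, then w.h.p.
\begin{equation}\label{eq:tr}
\tr(P\Gamma^\top)=\tO(1),\qquad \tr(P\Gamma P'\Gamma^\top)=\tr P\,\tr P'/d+\tO(1).
\end{equation}
Let $Y_t=\partial y_t/\partial p$, so that $A_t^+=A_t+W_{\rm out}Y_t$. Applying \eqref{eq:tr} to $\Gamma_{\rm out}$ gives
\[
\tr(A_t^+M^+)=\sigma\tr(Y_tM\Gamma_{\rm in}^\top)+\tO(1).
\]
By the chain rule,
\[
Y_t=\sum_jE_{tj}W_{\rm in}\,D\N(h_j)A_j+Y'_t .
\]
For attention, $E_{tj}$ is block diagonal with blocks $a^i_{tj}D\N(W^i_v\N(h_j))$, and $Y'_t$ collects the derivatives through queries and keys. For an MLP, $E_{tt}$ is the diagonal matrix of values of $\phi'$, and the other terms vanish.

The matrices $E_{tj}$ and $Y_t'$ depend on $\Gamma_{\rm in}$ only through its restriction to the span of the $\N(h_j)$. This span has dimension at most $m+1$. In the explicit occurrences of $\Gamma_{\rm in}$, including the one in $W_{\rm in}$, resample that restriction independently. This changes the trace by $O(1)$ and makes \eqref{eq:tr} applicable. Using also \eqref{eq:N}, we obtain
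\begin{equation}\label{eq:rec}
k_t^+=\sigma^2\sum_j\frac{\tr E_{tj}}{d}\,\frac{k_j}{\rho_j}+\tO(1/d),
\end{equation}
where $\rho_j$ is the normalizing factor of $h_j$.

Every $\tr E_{tj}$ is nonnegative. For attention, the scores are bounded, so $a^i_{t0}\ge c$. At least half of the heads have $\|W^i_v\N(h_0)\|\le C$. Hence $\tr E_{t0}\ge cd$. For an MLP, at least half of the pre-activations are bounded by $C$, so $\tr E_{tt}\ge cd$.

Run \eqref{eq:rec} without its error term. From the first sublayer on, all values lie in $[c,C]$. Let $\tilde\kappa$ be the final value at the last token, divided by that token's normalizing factor. By \eqref{eq:N}, $\tr(JM)/d=\tilde\kappa+\tO(1/d)$.

Each $\tr E_{tj}/d$ is, up to a constant factor, an average of Lipschitz functions of single blocks. It is therefore $C/\sqrt d$-Lipschitz in $X$, as is $1/\rho_j$. The same then holds for $\tilde\kappa$. Finally, divide $M$ and $\tilde\kappa$ by a constant so that $\|M\|\le1$. \qed

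\subsection{Proof of Lemma~\ref{lem:sep}}
List the tokens of $p_0,X,X'$ with the distinguished token first. Let $\hat x_j$ be their normalizations divided by $\sqrt d$. For one head of the first layer, the outputs at the two last tokens differ by
\[
\Delta(G)=\sum_ja_j\N(b_j+\sigma G\hat x_j),
\]
where $G\in\R^{s\times d}$ is that head's standardized noise. The $a_j$ and $b_j$ do not depend on $G$. For at least half of the heads,
\[
|a_j|\le1,\quad |a_1|\ge c,\quad \|b_j\|\le C,\quad \|\hat x_j\|\le1,\quad
\|\hat x_1-t\hat x_j\|\ge c\ \ (j\ne1,\ t\in\R).
\]
The law of $\Delta(G)$ is determined by the $a_j$, the $b_j$ and the Gram matrix of the $\hat x_j$. The displayed conditions confine these parameters to a compact set that does not depend on $d$.

On this set, $\Delta$ is never identically zero. To see this, choose $\omega\perp\hat x_1$ that is not orthogonal to any other nonzero $\hat x_j$. Take $G=t\,e_1(\omega\pm\eta\hat x_1)^\top$ with $\eta>0$ small, and let $t\to\infty$. The two limits differ by $2a_1\sqrt s\,e_1\ne0$. Thus $\E\min(1,\|\Delta(G)\|^2)$ is positive and continuous in the parameters, so it is at least $c$. Hoeffding's inequality over the independent heads gives $\|\Delta y\|\ge c\sqrt d$ in the first attention sublayer.

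In any sublayer, the new difference of the two last-token states is $\Delta h^+=a+\sigma\Gamma_{\rm out}\Delta y$, where $a=\Delta h+\bar W_{\rm out}\Delta y$. Both $a$ and $\Delta y$ are independent of $\Gamma_{\rm out}$. So w.h.p.
\[
\|\Delta h^+\|^2\ge\tfrac12\big(\|a\|^2+\sigma^2\|\Delta y\|^2\big)\ge c\big(\|\Delta h\|^2+\|\Delta y\|^2\big).
\]
Iterate over the backbone. By \eqref{eq:N}, the final normalization shrinks distances by at most a constant factor. \qed

\subsection{Proof of Lemma~\ref{lem:dense}}
Here ``bounded'' means bounded independently of $d$, the weights and $f^\star$.

\emph{Reduction to finitely many features.} Put $\delta=\epsilon/(4\Lambda)$. Raw inputs at distance at least $\delta/2$ are $\delta'$-distinct for some $\delta'=\delta'(\delta,d_0,m)>0$. Let $\delta_1$ be the separation that Lemma~\ref{lem:sep} gives for them. The map $x\mapsto z(x)$ is $C$-Lipschitz. Take a net $x^1,\dots,x^N$ of mesh $\min(\delta,\delta_1/C)/4$, and apply Lemma~\ref{lem:sep} to all its pairs at distance at least $\delta/2$. Define
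\[
\zeta(x)=\big(\ip{z(x)}{z(x^j)}\big)_{j\le N}\in[-1,1]^N .
\]
If $\|x-x'\|\ge\delta$ and $x^j,x^{j'}$ are the nearest net points, then $\ip{z(x)-z(x')}{z(x^j)-z(x^{j'})}\ge\delta_1^2/2$. So $\|\zeta(x)-\zeta(x')\|\ge\delta_1^2/4$. With $\Lambda'=8\Lambda/\delta_1^2$, all pairs therefore satisfy
\[
|f^\star(x)-f^\star(x')|\le\epsilon/4+\Lambda'\|\zeta(x)-\zeta(x')\| .
\]
The function $\zeta\mapsto\inf_{x'}\{f^\star(x')+\Lambda'\|\zeta-\zeta(x')\|\}$ is $\Lambda'$-Lipschitz, and at $\zeta(x)$ it is within $\epsilon/4$ of $f^\star(x)$. Extend it periodically by reflection and take a Fej\'er mean of bounded degree. This approximates $f^\star$ within $\epsilon/2$ by a sum of boundedly many terms $\chi(\ip{\theta}{z(x)})$, each with $\|\theta\|$ bounded. Cutting $\chi$ off outside $[-\|\theta\|,\|\theta\|]$, we may assume that it is $C^1$ with bounded support and bounded derivative.

\emph{Realizing one term.} For $\omega>0$ put $\vartheta_t=(\omega/\sigma)(\theta,-t)$ and, for every $k$,
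\[
\psi_k(\bar g)=\int\chi'(t)\exp\big(\ip{\bar g}{\vartheta_t}-\|\vartheta_t\|^2/2\big)\,dt .
\]
The exponential shifts the Gaussian mean by $\vartheta_t$. Hence
\[
\E[\phi'(\alpha_k)\psi_k]=\int\chi'(t)\,\E\,\phi'\big(\alpha_k+\omega(\ip{\theta}{z}-t)\big)\,dt .
\]
We have $\int|\phi'(\alpha+\omega t)-\mathbf 1_{t>0}|\,dt\le(|\alpha|+2)/\omega$, and the average of $\E|\alpha_k|$ over $I$ is at most $C$. So the response is within $C\|\chi'\|_\infty/\omega$ of $\chi(\ip{\theta}{z})$.

Sum over the terms, with a bounded $\omega$ large enough that the total error is at most $\epsilon/4$. Then $\E\psi_k^2$ is bounded. Clipping $\psi_k$ at $\pm H$ changes the response by at most $\E\psi_k^2/H$, which is at most $\epsilon/4$ for a bounded $H$. \qed

\subsection{Proof of Lemma~\ref{lem:sgd}}
Take $v$ from Lemma~\ref{lem:steer}, so that $\|v\|\le C$. By Fubini's theorem and Markov's inequality, w.h.p.\ both its conclusion and responsiveness hold outside a set of inputs of probability $2/d$. For the remaining inputs and $\|p-p_0\|\le R$,
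\[
y\ip{\nabla f(p;X)}{v}\ge c\gamma-C\gamma\big(1-y\,t(X)/\gamma\big)_+-(1+R)\lambda .
\]
Multiply by $(1+e^{yf})^{-1}$ and take expectations:
\[
-\ip{\nabla\mathcal L(p)}{v}\ge c\gamma\,\err(p)-C\gamma\epsilon_0-(1+R)\lambda-C/d .
\]
Let $R=C_1B/(\gamma\epsilon)$, with $C_1$ chosen below. By the assumption on $d$, the last two terms total at most $c\gamma\epsilon/2$. So within the ball of radius $R$, for a suitable constant $C_2$,
\[
\err(p)>C_2\epsilon_0+\epsilon\quad\Longrightarrow\quad\|\nabla\mathcal L(p)\|\ge\nu:=c\gamma\epsilon,
\]
where the constant in $\nu$ does not depend on $C_1$.

Let $S$ be the first time that the iterate leaves the ball or has error at most $C_2\epsilon_0+\epsilon$, capped at $T$. By Lemma~\ref{lem:stable}, the stochastic gradients and the Hessian of $\mathcal L$ have norm at most $C$. With $\eta=T^{-1/2}$, one step lowers $\mathcal L$ in conditional expectation by at least $\eta\|\nabla\mathcal L\|^2-C\eta^2$. Since $\mathcal L\ge0$,
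\[
\E\sum_{j<S}\eta\|\nabla\mathcal L(p_j)\|^2\le B+C .
\]
It follows that $\Pr(S=T)\le(B+C)/(\nu^2\sqrt T)$. Splitting $p_S-p_0$ into its drift and a martingale gives $\E\|p_S-p_0\|\le(B+C)/\nu+C$. If the constants in $T$ and $R$ are large, the events $S=T$ and $\|p_S-p_0\|>R$ each have probability at most $1/20$. Outside them, $p_S$ is the required iterate. \qed

\subsection{Proof of Theorem~\ref{thm:univ}}
(a) The class $\mathcal F_\Lambda$ has a finite $\epsilon/4$-net, so it suffices to approximate one fixed $f^\star$ within $3\epsilon/4$. By Lemma~\ref{lem:resp}, $f^\star/\tilde\kappa\in\mathcal F_{C\Lambda}$. Lemma~\ref{lem:dense} gives $|\psi_k|\le H$ with $|\tilde\kappa\Phi_\psi-f^\star|\le\epsilon/2$. Apply Lemma~\ref{lem:steer} to $\psi/H$ and put $p=p_0+Hv$. On a grid of mesh $1/d$ in the cube, w.h.p.,
\[
f(p;x)-f(p_0;x)=\int_0^H\ip{\nabla f(p_0+tv;x)}{v}\,dt=\tilde\kappa(x)\Phi_\psi(x)+o(1).
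\]
Since $f$ is $C\sqrt d$-Lipschitz in $x$, the estimate for $f^\star$ extends to the whole cube. Also $\|p-p_0\|\le CH$.

(b) By Lemma~\ref{lem:resp}, Fubini's theorem and Markov's inequality, w.h.p.\ the backbone is $c$-responsive on inputs of total probability at least $1-1/d$. Lipschitz functions are dense in $L^1$, so for any $\epsilon'>0$ there is a Lipschitz $f^\star$ with $\E|f^\star-y|\le\epsilon'$. Lemma~\ref{lem:dense} gives $|\psi_k|\le H$ with $\E|\Phi_\psi-y|\le2\epsilon'$. Apply Lemma~\ref{lem:sgd} to $\psi/H$, with $a=1$, $\gamma=1/H$ and accuracy $\epsilon/2$. Then $\epsilon_0\le2\epsilon'$. The constant multiplying $\epsilon_0$ does not depend on $H$, so a small enough $\epsilon'$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:probe}}
Condition on the backbone. In the fully perturbed case it is responsive as above. Let $\theta$ attain the minimum, and put $t=\ip{\theta}{\bar z}$ and $\psi_k(\bar g)=\operatorname{sign}\ip{\bar g}{\theta}$. Write $\alpha_k=\alpha_k'+\sigma tZ$, where $Z=\ip{\bar g_k}{\theta}$ is independent of $\alpha'_k$. Then
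\[
\E[\phi'(\alpha_k)\psi_k]=\tfrac12\,\E\big[\phi'(\alpha_k'+\sigma t|Z|)-\phi'(\alpha_k'-\sigma t|Z|)\big]=a_kt .
\]
Since $0<\phi''\le1/4$, we have $0\le a_k\le C$, and $a_k\ge c$ whenever $|\beta_k|\le C$. The average of the $a_k$ over $I$ thus lies in $[c,C]$, and Lemma~\ref{lem:sgd} applies. \qed

\subsection{Proof of Theorem~\ref{thm:mem}}
\emph{Isolating one example.} Write $\bar z_j=\bar z(X^j)$. Let $\omega=3\sqrt{\log d}/\delta$ and
\[
\psi_k^j(\bar g)=\cos\big(\omega\ip{\bar g}{\bar z_j}+\vartheta_{jk}\big).
\]
For $i\ne j$, the component of $\bar z_j$ orthogonal to $\bar z_i$ has norm at least $\delta/\sqrt2$. Integrating over that Gaussian direction gives $|\Phi_{\psi^j}(X^i)|\le e^{-\omega^2\delta^2/4}\le d^{-2}$. In the same way, $|\E\psi_k^i\psi_k^j|\le d^{-2}$.

Choose the phase $\vartheta_{jk}$ so that neuron $k$ contributes $|\E[\phi'(\beta+\sigma Z)e^{\mathrm i\omega Z}]|$ to the sum defining $\Phi_{\psi^j}(X^j)$. Here $\beta=\beta_k(X^j)$, and $Z$ is a centered Gaussian with variance $\|\bar z_j\|^2\in[1,2]$. Move the contour of integration to $\operatorname{Im}Z=2\pi/\sigma$. As $\phi'(t)=1/(1+e^{-t})$ has period $2\pi\mathrm i$, the new integral has modulus at most $Ce^{-2\pi\omega/\sigma}$. We cross one simple pole, at $Z=(\mathrm i\pi-\beta)/\sigma$. If $|\beta|\le C$, its residue has modulus at least $ce^{-\pi\omega/\sigma}$. This covers half of $I$, so
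\[
\Phi_{\psi^j}(X^j)\ge\mu:=e^{-C\sqrt{\log d}} .
\]

(a) The functions $\psi_k=(2n)^{-1/2}\sum_jy_j\psi^j_k$ satisfy the hypotheses of Lemma~\ref{lem:steer}, and $y_i\Phi_\psi(X^i)\ge c\mu/\sqrt n$. Suppose that
\begin{equation}\label{eq:cond}
(1+R)\lambda\le c\mu/\sqrt n
\end{equation}
with a small enough $c$. Then $y_i\ip{\nabla f_i(p)}{v}\ge c\mu/\sqrt n$ for all $i$ and all $\|p-p_0\|\le R$. The gradient of $F=\log\sum_ie^{-y_if_i}$ is a convex combination of the vectors $-y_i\nabla f_i$. Hence on this ball $\|\nabla F\|\ge\nu:=\mu/(\sqrt n\log^Cd)$.

By Lemma~\ref{lem:stable}, $\|\nabla^2F\|\le C$. For a small constant step size $\eta$, a step taken from inside the ball lowers $F$ by at least $\eta\|\nabla F\|^2/2$. This is at least $\nu/2$ times the length of the step. Since $F(p_0)\le B+\log n$, induction shows that every iterate with $F>-1$ lies within distance $R=2(B+\log n+1)/\nu$ of $p_0$. This $R$ satisfies \eqref{eq:cond} by the bound on $nB$. Each such step lowers $F$ by at least $\eta\nu^2/2$, so $F\le-1$ within the stated time. At that point every $y_if_i\ge1$.

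(b) Let $V$ have as columns the directions that Lemma~\ref{lem:steer} gives for $\psi^1,\dots,\psi^n$. Then $\|V\|\le C\sqrt n$. On the ball of radius $R$, the matrix $(\ip{\nabla f_i(p)}{V_{:,j}})_{ij}$ is a diagonal matrix with entries at least $\kappa_0\mu$, plus a matrix with entries $O((1+R)\lambda)$. Let $e=(f_i-y_i)_i$ and $F=\|e\|^2/2$. If $n(1+R)\lambda\le c\mu$, then $\|V^\top\nabla F\|\ge c\mu\|e\|$, and so
\[
\|\nabla F\|\ge\nu\|e\|,\qquad \nu=c\mu/\sqrt n .
\]
While $\|e\|\le2B\sqrt n$, a step of size $\eta=c/(nB)$ has length at most $1$, and $\|\nabla^2F\|\le CnB$ along it. Hence $\|e^+\|^2\le\|e\|^2-\eta\|\nabla F\|^2$. This gives $\|e^+\|^2\le(1-\eta\nu^2)\|e\|^2$, and it bounds the length of the step by $2(\|e\|-\|e^+\|)/\nu$. The whole path therefore has length at most $R=4B\sqrt n/\nu$. This $R$ satisfies the required inequality by the bound on $n^2B$. So the iterates converge and $e\to0$ geometrically. \qed

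\subsection{Proof of Proposition~\ref{prop:plain}}
Let $F$ be an unnormalized head and $a_0$ its input at $p_0$. Then $\|F(a)-F(a_0)\|\le C\Lambda^2\|a-a_0\|$ for all $a$. For $\|a-a_0\|\le1$ this follows by differentiation. Otherwise it follows because each output is a convex combination of values.

Let $R\ge2$. On the ball $\|p-p_0\|\le R+1$, every activation thus moves by at most $\Lambda^CR$. The first and second derivatives of a head grow polynomially in its input. So the proof of Lemma~\ref{lem:stable} applies on this ball with $C$ replaced by $(\Lambda R)^C$. The errors in Lemma~\ref{lem:steer} depend polynomially on those constants, so that lemma holds on the ball with $\lambda=(\Lambda R)^C\,\tO(d^{-1/2})$.

The bounds on $\|v\|$ and $\mu$ are unchanged. The proof of Theorem~\ref{thm:mem} uses only radii $R\le nBe^{C\sqrt{\log d}}$. Its conditions on $\lambda$ therefore hold when $(\Lambda Bn)^C\le d$ with a large enough $C$. It remains to divide the step sizes by $(\Lambda R)^C$. \qed

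\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Construction.} Let $D=d/8$. We use three blocks $h^+,h^-,h^\circ$ of $D$ coordinates each, and one more coordinate $h^*$, which $u$ reads. Let $p_0=0$, let $n$ be even, and take half of the labels positive. Input $i$ is a single token. It holds row $i$ of a $D\times D$ Hadamard matrix in the block $h^{\pm}$ matching the sign of $y_i$. It has $h^*=-y_i$ and zeros elsewhere.

In the first layer, $W_q=W_k=0$, and $W_v=W_o$ is the projection onto $h^\circ$. For any prompt, attention writes into $h^\circ$ a vector $\Delta\in[-\sqrt s,\sqrt s]^D$ that is the same for all inputs. With $\hat h=\N(h)$, the first MLP uses $6D$ of its $d$ neurons to add to $h^*$ the quantity
\[
\frac1{\sqrt d}\sum_{k\le D}\big[S(\hat h^+_k,\hat h^\circ_k)-S(\hat h^-_k,\hat h^\circ_k)\big],
\]
where
\[
S(a,t)=\phi(a+t)+\phi(a-t)-2\phi(a)=\log\Big(1+\frac{\cosh t-1}{\cosh a+1}\Big).
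\]
The function $S$ is even in $a$, and $S(0,t)-S(a,t)\ge ct^2$ when $|a|\ge c$ and $|t|\le C$. All inputs have the same normalizing factor. So after this layer $h^*=-y_iq$, where $q$ is independent of $i$ and
\begin{equation}\label{eq:q}
C\sqrt d\ge q\ge1+c\|\Delta\|^2/\sqrt d\ge c\|\Delta\|d^{-1/4}.
\end{equation}
The second layer has $d$ neurons and zero pretrained weights. All pretrained matrices have norm at most $2$.

At $p_0$ we have $\Delta=0$, and $A$ is half the projection onto $h^\circ$. Taking $M=\mathrm{Id}$ gives $\kappa\ge1/20$. Orthogonality of the Hadamard rows gives separation at least $1/3$. Each initial output is $-y_i$ plus a term that, given $G$ and the bias, is Gaussian with variance $O(1)$ w.h.p. Hence it is $\tO(1)$.

\emph{No prompt succeeds.} For every prompt,
\[
f_i=-y_iq+\frac\sigma{\sqrt d}\sum_{k\le d}\xi_k\,
\phi\Big(\frac{a_{ik}+t_k-y_iq\,\sigma G_{k*}/\sqrt d}{\rho}+b_k\Big).
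\]
Here $\rho\in[1,C]$ is independent of $i$, and $b$ is the perturbed bias. The vector $t$ is the image of $\Delta$ under the noise matrix, so w.h.p.\ $\|t\|\le C\|\Delta\|$ for all $\Delta$. The $a_{ik}$ are the images of the Hadamard rows. By orthogonality they are independent $\mathcal N(0,\sigma^2/8)$ variables. The events used below hold w.h.p.\ and do not involve the prompt.

Since $\E|\xi_kG_{k*}|=2/\pi<0.7$, deleting the term containing $q$ inside $\phi$ changes each $f_i$ by at most $0.7q$. Put
\[
F_k(t,\rho)=\frac1n\sum_iy_i\,\phi\big((a_{ik}+t)/\rho+b_k\big).
\]
For each $k$, compare the empirical distribution functions of the $a_{ik}$ in the two classes. By Hoeffding's inequality on a grid of $d$ quantiles, they differ everywhere by at most $\eta=C\log d/\sqrt n$ w.h.p. We need a sharper bound only for most $k$. Let $\eta_k$ be the supremum of their difference. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\Pr(\eta_k>r)\le4e^{-nr^2/4}$. The $\eta_k$ are independent, so w.h.p.\ all but $\log d$ of them are at most $\eta'=C\sqrt{\log d/n}$.

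Because $\phi'$ has total variation $1$, integration by parts gives $|\partial_tF_k|\le\eta_k$. By Cauchy--Schwarz,
\[
\Big|\frac\sigma{\sqrt d}\sum_k\xi_k\big(F_k(t_k,\rho)-F_k(0,\rho)\big)\Big|
\le\|t\|\Big(\frac1d\sum_k\xi_k^2\eta_k^2\Big)^{1/2}\le C\eta'\|\Delta\| .
\]
Integration by parts also gives $|F_k(0,\rho)|\le2\eta\max_i|a_{ik}|=\tO(n^{-1/2})$. Moreover, $F_k(0,\cdot)$ is $\tO(1)$-Lipschitz and independent of $\xi$. A Gaussian tail bound on a grid of mesh $1/d$ in $[1,C]$ therefore shows that $|\sigma d^{-1/2}\sum_k\xi_kF_k(0,\rho)|\le0.1$ for all $\rho$.

Combining these estimates and using $q\ge1$, every prompt satisfies
\[
\frac1n\sum_iy_if_i\le-0.2\,q+C\sqrt{\frac{\log d}{n}}\,\|\Delta\| .
\]
By \eqref{eq:q}, this is negative once $n$ is a large enough constant times $\sqrt d\log d$. So some example is misclassified. \qed

\end{document}
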